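\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\poly}{poly}
\newcommand{\Z}{\mathbb{Z}}

\title{Tight Bounds for Local Repairs in Fair Max-Min Diversification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Fair Max-Min Diversification (FMMD), the points of a metric space carry colors from $[m]$. One must select $k$ of them, subject to a quota on each color, so that the closest selected pair is as far apart as possible. Mahabadi, Narayanan and Sivashankar obtained a $6$-approximation by sparsifying the input and then repeatedly \emph{repairing} a solution, that is, reducing the number of selected points that have a close neighbor. When colors overlap, their repairs exchange up to $2^{m^2+O(m\log m)}$ points and take doubly exponential time to find.

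We show that both bounds are optimal up to the $O(m\log m)$ term, the second under the Exponential Time Hypothesis (ETH). We construct sparsified instances with $k\ge 2^{m^2-O(m\log m)}$ and two disjoint feasible sets, one of diversity $2$ and one of arbitrarily large diversity, in which every other feasible set has diversity $1$. Under ETH, finding a repair of the form their algorithm uses, or a smallest repair of any form, requires time $2^{2^{m^2-O(m\log m)}}$. For disjoint colors, neither can be done in time $2^{o(2^m)}\poly(n)$.

These bounds concern the repair step. For arbitrary algorithms we prove that, under ETH, no factor below $2$ is achievable in time $f(m)n^{o(m)}$, even for disjoint colors on the real line.
\end{abstract}

\section{Introduction}

Max-Min Diversification is the task of choosing $k$ out of $n$ points in a metric space so as to maximize the smallest distance between two chosen points. It is a standard model for summarizing data without redundancy. A greedy algorithm achieves factor $2$, which is optimal unless $P=NP$~\cite{RRT94}. In the fair version, FMMD~\cite{MMM21}, the points are colored and each of the $m$ colors has a quota. If the colors record several attributes at once, such as region, age and topic, then one point counts toward several quotas.

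Until recently, every algorithm that met the quotas exactly in general metrics either lost a factor growing with $m$ or took time exponential in $k$. Mahabadi, Narayanan and Sivashankar~\cite{MNS26} gave a $6$-approximation in time $f(m)\poly(n)$, even for overlapping colors. Their algorithm is a local search, and $f$ is governed by the size of its exchanges. For disjoint colors they bound this size by $2^{m-1}$ and remark that the bound is tight. For overlapping colors their bound is $2^{m^2+O(m\log m)}$, and their running time is exponential in this quantity.

The second bound looks wasteful. The quotas form a $0/1$ system with $m+1$ rows, and the solutions of such a system are connected by exchanges of size $2^{O(m\log m)}$. The exponent $m^2$ appears because the analysis treats a new point and the nearly $2^m$ old points that may surround it as one indivisible move, and then allows for the worst possible arithmetic among such moves. An actual exchange is free to remove the old points individually. We show that the exponent is nevertheless correct, including its leading constant, and that under ETH so is the time spent on finding an exchange.

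\subsection{Problem Formulation}

Let $X$ be a set of $n$ points with a metric $d$. The \emph{diversity} $\diver(T)$ of $T\subseteq X$ is the least distance between two distinct points of $T$. Logarithms are to base $2$.

\paragraph{General case.} Each point $p$ has a \emph{profile} $\sigma(p)\subseteq[m]$, the possibly empty set of its colors. Let $g(T)_i$ be the number of points of $T$ having color $i$, and put $w(T)=(|T|,g(T))\in\Z^{m+1}$. Given $k$ and vectors $\ell,u\in\Z^m$, the set $T$ is \emph{feasible} if $|T|=k$ and $\ell\le g(T)\le u$. The goal is to find a feasible set of maximum diversity.

\paragraph{Exact quotas.} As in~\cite{MNS26}, this name is reserved for the case in which every point has exactly one color and $\ell=u$.

\paragraph{Repairs.} Fix a threshold $r>0$. Two distinct points are \emph{close} if their distance is less than $r$. A point of $T$ is \emph{bad} if it is close to another point of $T$. A \emph{repair} of a feasible set $T$ is a feasible set $T'$ with fewer bad points, and its \emph{size} is $|T'\setminus T|$.

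For $\gamma\ge2$, an instance is \emph{$\gamma$-reduced} if points with equal profiles are at least $\gamma r$ apart and some feasible set has diversity greater than $\gamma r$. The preprocessing of~\cite{MNS26} produces a $2$-reduced instance for $r=\mathrm{OPT}/6$. A larger $\gamma$ corresponds to settling for approximation factor $3\gamma$. Let $h(m)$ be the least number such that, in every $2$-reduced general instance with $m$ colors, every feasible set with a bad point has a repair of size at most $h(m)$.

\subsection{Our Results}

We prove three lower bounds.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{Size of repairs (Theorem~\ref{thm:size}).} We have $h(m)=2^{m^2\pm O(m\log m)}$. The lower bound holds on $\gamma$-reduced instances for every $\gamma$.

\item \emph{Finding a repair (Theorem~\ref{thm:time}).} Under ETH, the certificates of~\cite{MNS26} cannot be found in $2$-reduced instances in time $2^{2^{m^2-9m\log m}}\poly(n)$ in the general case, or in time $2^{o(2^m)}\poly(n)$ for exact quotas. The same bounds hold for finding a smallest repair in a $\gamma$-reduced instance, for every fixed $\gamma$.

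\item \emph{Points on a line (Theorem~\ref{thm:line}).} Under ETH, no algorithm with running time $f(m)n^{o(m)}$ approximates exact-quota FMMD on the real line within a factor smaller than $2$.
\end{enumerate}

The example behind~(i) is not specific to counting bad points. It has a starting solution at which any search with smaller exchanges is stuck, unless the search is willing to halve the diversity. Once halving is allowed, exchanges of size $2^{O(m\log m)}$ always lead to an optimum (Lemma~\ref{lem:half}).

In the general case, both bounds in~(ii) are matched by algorithms with running time $2^{2^{m^2+O(m\log m)}}\poly(n)$. For exact quotas, we improve the certificate search of~\cite{MNS26} from $2^{O(m2^m)}\poly(n)$ to expected time $2^{O(2^m)}\poly(n)$ (Lemma~\ref{lem:fast}), which is optimal under randomized ETH.

Results~(i) and~(ii) limit algorithms that work by repairs. They do not exclude faster constant-factor algorithms of another kind. Result~(iii) applies to all algorithms.

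\subsection{Prior and Related Work}

Moumoulidou et al.~\cite{MMM21} introduced FMMD, and Addanki et al.~\cite{AMMM22} gave an $(m+1)$-approximation for exact quotas. The count of bad points, the certificates and the upper bound on $h(m)$ that we study are due to Mahabadi et al.~\cite{MNS26}. Ansari et al.~\cite{AAB26} developed a similar repair framework for exact quotas. It gives factor $4$ for every constant $m$, and factor $2$ for $m=2$. Mestre et al.~\cite{MTW26} obtained factor $4$ in time $2^{O(k)}\poly(n)$, and showed that the optimal value can be estimated within factor $4$ in polynomial time, again for exact quotas.

\medskip
Exchange bounds based on the Steinitz lemma are familiar in integer programming. For $m$ rows with entries bounded by $\Delta$, they give $(2m\Delta+1)^m$~\cite{EHK18}. A chain of large coefficients shows that about $\Delta^m$ can be necessary. FMMD has no large coefficients, and our task is to simulate them. For $0/1$ systems, Knop et al.~\cite{KPW20} ruled out running times with dependence $2^{o(m\log m)}$ under ETH. The complexity of searching large exchange neighborhoods was studied for graph problems by Fellows et al.~\cite{FFL12}.

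\medskip
On the line, Addanki et al.~\cite{AMMM22} solve exact-quota FMMD optimally in time $n^{O(m)}$. Bhore et al.~\cite{BHK21} proved NP-hardness of the closely related balanced independent set problem on interval graphs when the number of colors is unbounded. Result~(iii) shows that the exponent $O(m)$ is optimal under ETH, even for approximation.

\subsection{Technical Overview}

Our main example is a forest of stars. The current solution consists of the leaves, and the optimum contains the centers. Inserting a center forces out all its leaves, which must have distinct profiles. We want about $m$ stages, each forcing about $2^m$ times as many insertions as the stage before.

\paragraph{Using every color twice.} Almost all colors are needed to tell the leaves of one star apart, and almost all colors are needed to count the stages. The same colors, which we call \emph{tags}, must therefore do both jobs. We give the leaves their tags in complementary pairs, so that removing a pair lowers every tag count equally. If both members of each pair also receive tag $j$, then removing the whole star creates an exponentially large deficit in tag $j$ relative to the other tags. The centers of the next stage are the intended way to fill it.

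\paragraph{Making stars indivisible.} So far a solution can cheat, by removing a few leaves with convenient tags instead of whole stars. We prevent this with an identity $\sum_i1/q_i=1$ and one additional color $a_i$ for each term. Every center has all these colors, and every star has $q_i$ leaves of color $a_i$ for some $i$. If $a_i$ has weight $1/q_i$, then a center weighs exactly as much as all its leaves. The quotas fix the total weight at its maximum, so every star contributes its center or all its leaves. As in Sylvester's sequence~\cite{Syl80}, the denominators can grow by repeated squaring, and $O(\log m)$ additional colors suffice.

\paragraph{From size to time.} The example turns one close pair into a demand for $2^{m^2-O(m\log m)}$ points of one profile. With a constant number of further colors, we make it necessary to solve an independent set instance of that size in order to meet the demand.

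\paragraph{The line.} A similar weighting forces a solution to take either all odd or all even points in a run of consecutive integers. Each run then acts as one item of an $m$-dimensional subset sum instance.

\section{Preliminaries}

\subsection{Certificates}

Let $T$ be feasible and let $x$ be a bad point of $T$. The \emph{blockers} of a point $y\notin T$ are the points of $T\setminus\{x\}$ that are close to $y$. A \emph{certificate} for $x$, in the sense of~\cite{MNS26}, describes an exchange that removes $x$ and leads to a feasible set $T'$, such that no added point is close to another point of $T'$ and no two added points share a blocker. For exact quotas, the only points removed are $x$ and the blockers of the added points. In either case $T'$ is a repair.

\begin{lemma}[{\cite[Lemmas 3.4, 3.5, 4.6 and 4.7]{MNS26}}]
\label{lem:known}
In a $2$-reduced instance, every feasible set with a bad point has a certificate that adds at most $2^{m-1}$ points for exact quotas, and at most
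\[
        C=(m+1)\bigl(2(m+1)2^m+1\bigr)^{m+1}=2^{m^2+O(m\log m)}
\]
points in general. A certificate can be found in time $2^{O(m2^m)}\poly(n)$ and $2^{O(m^2C)}\poly(n)$, respectively.
\end{lemma}

The last running time is the one given by the proof of Lemma~4.7 there.

\subsection{Graph Metrics}

In Sections~\ref{sec:size} and~\ref{sec:time}, we specify an instance by a graph on $X$ and a \emph{cap} $L\ge4$. The distance between two points is the smaller of $L$ and their distance in the graph. In particular, points in different components are at distance $L$. In these instances the threshold is $r=3/2$, so two points are close exactly when they are adjacent.

No set has exactly one bad point. Hence, if $T$ spans exactly one edge, the repairs of $T$ are precisely the feasible independent sets.

\subsection{Hardness Assumption}

We use ETH through the following consequence~\cite{IPZ01,JS99}. There is a $\delta>0$ such that no algorithm decides in time $O(2^{\delta\nu})$ whether a graph with $\nu$ vertices and maximum degree $3$ has an independent set of a given size. Our reductions are deterministic, so under randomized ETH the lower bounds extend to randomized algorithms.

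\section{Size of Repairs}
\label{sec:size}

\begin{theorem}[Two isolated solutions]
\label{thm:size}
For every sufficiently large $m$ and every $L\ge4$, there is a general instance with $m$ colors, $\ell=u$ and $k\ge2^{m^2-9m\log m}$ such that:
\begin{enumerate}[label=(\roman*)]
\item distinct points with equal profiles are at distance $L$;
\item $X$ is the disjoint union of two feasible sets $T$ and $S$, with $\diver(T)=2$ and $\diver(S)=L$;
\item every other feasible set has diversity $1$.
\end{enumerate}
Moreover, for every $\gamma\ge2$, some $\gamma$-reduced instance with $m$ colors has a feasible set with two bad points whose only repair has size $k$. Hence $h(m)=2^{m^2\pm O(m\log m)}$.
\end{theorem}

\subsection{Unit Fractions}

\begin{lemma}
\label{lem:fractions}
For every integer $t\ge2$ there are integers $q_1,\ldots,q_s\ge2$, with $3\le s\le4\log t+2$, such that $\sum_i1/q_i=1$. The last of them, $q=q_s$, is even, is a multiple of every $q_i$, and satisfies $2^{t-1}<q\le2^t$.
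\end{lemma}

\begin{proof}
Start from the one-term sum $1/1$. Repeatedly split the last term $1/M$ by one of the rules
\[
        \frac1M=\frac1{2M}+\frac1{2M},
        \qquad
        \frac1M=\frac1{M+1}+\frac1{M(M+1)}.
\]
After every split, all denominators are at least $2$, and the last one is even and a multiple of the others.

We claim that for every integer $b\ge1$, at most $4\log b+1$ splits bring the last denominator into $(2^{b-1},2^b]$. For $b\le3$, use the first rule $b$ times. For $b\ge4$, put $b'=\lfloor(b-1)/2\rfloor$ and first reach $M\in(2^{b'-1},2^{b'}]$. Then
\[
        2^{b-4}\le2^{2b'-2}<M(M+1)\le2^{2b'+1}\le2^b.
\]
One use of the second rule and at most three uses of the first now reach the required interval. The number of splits is at most $4\log b'+5\le4\log b+1$.

Take $b=t$. There is one more term than there are splits. Since $q>2$, two terms cannot sum to $1$, so $s\ge3$.
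\end{proof}

\subsection{The Construction}

Fix $t\ge2$, take $q_1,\ldots,q_s$ from Lemma~\ref{lem:fractions}, and put
\[
        Q=q/2,\qquad R=1+Q+\cdots+Q^{t-1},\qquad W=qR,\qquad N=Q^t.
\]
Thus $2^{t(t-2)}<N\le2^{t(t-1)}$. We use $s$ \emph{weight colors} $A=\{a_1,\ldots,a_s\}$ and $t+1$ \emph{tags} $U=\{0,1,\ldots,t\}$. This is at most $t+4\log t+3$ colors.

\paragraph{Families of tags.} For $i<s$, let $\mathcal N_i$ consist of $\lfloor q_i/2\rfloor$ pairs of complementary nonempty subsets of $U$, together with $\varnothing$ if $q_i$ is odd. There are $2^t-1\ge\lfloor q_i/2\rfloor$ pairs to choose from. The family has $q_i$ distinct members, and every tag lies in exactly $\lfloor q_i/2\rfloor$ of them.

For $1\le j\le t$, choose $Q$ of the $2^{t-1}$ pairs of complementary subsets of $U\setminus\{j\}$, and add $j$ to both sets of every pair. Call the resulting family $\mathcal F_j$. It has $q$ distinct members. Tag $j$ lies in $2Q$ of them, and every other tag lies in $Q$.

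\paragraph{Stars.} The graph $G$ contains the following disjoint stars.
\begin{itemize}
\item For $1\le j\le t$, there are $Q^{j-1}$ stars of \emph{stage} $j$. Each has one leaf with profile $\{a_s\}\cup P$ for every $P\in\mathcal F_j$. Its center has profile $A$ if $j=1$, and $A\cup\{j-1\}$ otherwise. These $R$ stars are said to be of \emph{kind} $s$.
\item For $i<s$, there are $W/q_i$ stars of \emph{kind} $i$. Each has one leaf with profile $\{a_i\}\cup P$ for every $P\in\mathcal N_i$. Its center has profile $A$.
\end{itemize}
For every $i\le s$, there are thus $W/q_i$ stars of kind $i$, each with $q_i$ leaves. The total number of stars is $\sum_iW/q_i=W$. Within a star, all profiles are distinct.

Let $T$ be the set of leaves and put $k=|T|=sW$. Every weight color occurs $W$ times in $T$. If tag $0$ occurs $F$ times in $T$, then tag $j\ge1$ occurs $F+Q^j$ times.

\paragraph{Isolated points.} The graph $G$ also contains $F$ isolated points with profile $U$, and $k-W-F-N$ isolated points with empty profile. The latter number is nonnegative, because $F\le k/2$, $N\le QR=W/2$ and $k\ge3W$. Let $S_0$ consist of the centers and the isolated points.

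A \emph{terminal} is a point with profile $\{t\}$. The graph $G$ has no terminals, and we will add them later. Let $\omega$ be the vector $w$ of a single terminal. Then
\begin{equation}
\label{eq:balance}
        w(S_0)+N\omega=w(T).
\end{equation}
Indeed, both sides count $k$ points, $W$ of each weight color and $F$ with tag $0$. On the left, tag $j\ge1$ occurs on the $F$ points with profile $U$ and on $Q^j$ further points. These are the centers of stage $j+1$ if $j<t$, and the terminals if $j=t$.

\subsection{Only Two Independent Solutions}

\begin{lemma}
\label{lem:two}
Let $Z$ be an independent set of $G$ with $w(Z)+N'\omega=w(T)$ for an integer $N'\ge0$. Then either $Z=T$ and $N'=0$, or $Z=S_0$ and $N'=N$.
\end{lemma}

\begin{proof}
Give a point $p$ the weight $\sum_{i:\,a_i\in\sigma(p)}1/q_i$. A center weighs $1$. The leaves of a star have positive weights that sum to $1$. Isolated points weigh $0$. Since $Z$ is independent, its weight inside a star is at most $1$, with equality only if it contains the center or all the leaves.

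The set $Z$ has $W$ points of each weight color, so its total weight is $W\sum_i1/q_i=W$. There are $W$ stars, and hence equality holds in each of them. Call a star \emph{switched} if $Z$ contains its center. Then $Z$ contains no leaf of a switched star and every leaf of every other star.

Let $z_j$ be the number of switched stars of stage $j$, and put $z_{t+1}=N'$. For $1\le j\le t$, subtract the count of tag $0$ from the count of tag $j$ on both sides of $w(Z)+N'\omega=w(T)$. An unswitched star of stage $j$ contributes $Q$ to this difference. A switched star of stage $j+1$, or a terminal if $j=t$, contributes $1$. Every other star and every isolated point of $G$ contributes $0$. Therefore
\[
        Q\,(Q^{j-1}-z_j)+z_{j+1}=Q^j,
        \qquad\text{that is,}\qquad
        z_{j+1}=Qz_j.
\]
There is only one star of stage $1$, so $\theta=z_1$ is $0$ or $1$. It follows that $N'=\theta N$ and that exactly $\theta R$ stars of kind $s$ are switched.

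Now consider the color $a_s$. Compared with $T$, the set $Z$ has lost $q\cdot\theta R=\theta W$ leaves of this color and has gained one center for each switched star. So exactly $\theta W$ stars are switched. If $\theta=0$, then $Z\supseteq T$. If $\theta=1$, then $Z\subseteq S_0$. In both cases $|Z|=k-\theta N$ forces equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Take $t=\lfloor m-4\log m-3\rfloor$. The construction uses at most $m$ colors, and unused colors receive quota $0$. Add $N$ isolated terminals to $G$, and let $S$ consist of $S_0$ and the terminals. Set $\ell=u=g(T)$ and use cap $L$. For large $m$,
\[
        \log k\ge\log N>t(t-2)\ge(m-4\log m-6)^2\ge m^2-9m\log m.
\]

No component contains two points with equal profiles or two points of $S$, and two leaves of a star are at distance $2$. Together with~\eqref{eq:balance}, this gives~(i) and~(ii). By Lemma~\ref{lem:two}, any feasible set other than $T$ and $S$ spans an edge, which gives~(iii).

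Finally, take $L>\gamma r$ and add an edge between two leaves of the star of stage $1$. The instance is $\gamma$-reduced, $T$ spans exactly one edge, and $S$ is the only feasible independent set. Thus the only repair of $T$ has size $k$. The upper bound on $h(m)$ is Lemma~\ref{lem:known}.
\end{proof}

\subsection{Allowing the Diversity to Halve}

In Theorem~\ref{thm:size}, every small exchange out of $T$ loses a factor of $2$. The next lemma shows that no example can force a larger loss.

\begin{lemma}
\label{lem:half}
Let $T$ and $S$ be feasible sets of diversity at least $D>0$ in any general instance. Then $T$ can be transformed into $S$ through feasible sets of diversity at least $D/2$, adding at most $(2m+3)^{m+1}$ points in each step.
\end{lemma}

\begin{proof}
By the triangle inequality, the pairs of $T\cup S$ at distance less than $D/2$ form a matching between $T\setminus S$ and $S\setminus T$. Regard each matched pair, and each unmatched point of $T\triangle S$, as one move from $T$ toward $S$. A move changes $w$ by a vector in $\{-1,0,1\}^{m+1}$, and these vectors sum to $w(S)-w(T)$.

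We apply~\cite[Lemma~4.5]{MNS26}, whose proof works for any positive integer norm bound, with the bound $1$. It partitions the vectors into groups of size at most $(2m+3)^{m+1}$ so that, in every coordinate, each group sum is either zero or has the same sign as the total. Perform the groups one after another. The cardinality stays $k$, and each color count stays between its values in $T$ and in $S$. No intermediate set contains both points of a matched pair.
\end{proof}

\section{Finding a Repair}
\label{sec:time}

\begin{theorem}[Time for one repair]
\label{thm:time}
Assume ETH and fix $\gamma\ge2$. Consider the following tasks, whose input includes a feasible set with exactly two bad points:
\begin{enumerate}[label=(\alph*)]
\item find a certificate in a $2$-reduced instance;
\item find a smallest repair in a $\gamma$-reduced instance.
\end{enumerate}
Neither task can be solved in time $2^{o(2^m)}\poly(n)$ for exact quotas, or in time $2^{2^{m^2-9m\log m}}\poly(n)$ in the general case.
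\end{theorem}

\subsection{Amplifiers}

We isolate the property of Section~\ref{sec:size} that the reductions need, so that both models can be treated together.

\begin{definition}[Amplifier]
An amplifier with \emph{gain} $N$ consists of a graph $G_0$ whose vertices have profiles, two vertex sets $T_0$ and $S_0$, and a color $z$. With $\omega$ denoting the vector $w$ of one point with profile $\{z\}$, we require:
\begin{enumerate}[label=(A\arabic*)]
\item no component contains two points with equal profiles or two points of $S_0$;
\item $T_0$ spans exactly one edge, and $w(S_0)+N\omega=w(T_0)$;
\item if $Z$ is independent and $w(Z)+N'\omega=w(T_0)$ for an integer $N'\ge0$, then $Z=S_0$.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:amplifiers}
For every $t\ge2$, the following amplifiers can be built in time polynomial in $t$ and their gain:
\begin{enumerate}[label=(\roman*)]
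\item one with $t+2$ colors, singleton profiles and gain $2^{t-1}$;
\item one with at most $t+4\log t+3$ colors and gain between $2^{t(t-2)}$ and $2^{t(t-1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For~(i), use the colors $0,\ldots,t+1$, with $z=t+1$. Take adjacent points $x_0$ and $x_1$ of colors $0$ and $1$. For $1\le j\le t$, take $n_j$ stars with a center of color $j$ and one leaf of each color $j+1,\ldots,t+1$, where $n_1=1$ and $n_j=2^{j-2}$ for $j\ge2$. Let $T_0$ consist of $x_0$, $x_1$ and the leaves. Let $S_0$ consist of $x_0$ and the centers. For $2\le j\le t+1$ there are $n_1+\cdots+n_{j-1}=2^{j-2}$ leaves of color $j$, and (A1) and (A2) follow.

A set $Z$ as in (A3) contains $x_0$, the only point of color $0$. It therefore omits $x_1$ and contains the center of color $1$. If $2\le j\le t$ and $Z$ contains all centers of colors below $j$, then it contains no leaf of color $j$, so it contains all centers of color $j$. By induction, $Z$ contains every center, and hence $Z=S_0$.

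For~(ii), let $G_0$ be the graph $G$ of Section~\ref{sec:size} with one added edge between two leaves of the star of stage $1$. Take $T_0=T$, and let $z$ be the tag $t$. Condition (A1) holds by construction, (A2) follows from~\eqref{eq:balance}, and (A3) follows from Lemma~\ref{lem:two}, because $T$ is no longer independent. The graph has at most $2k\le8sN$ vertices.
\end{proof}

Both reductions start from a graph $H$ with $\nu$ vertices and maximum degree $3$, a target $\kappa\le\nu$, and an amplifier with gain $N\ge\nu$. They add new points that have no edges to $G_0$. Each new point is either an \emph{outlet}, with profile $\{z\}$, or has a single color that the amplifier does not use. The new points always include $N-\kappa$ isolated outlets.

The set $T$ consists of $T_0$ and an independent set of new points that are not outlets. We set $k=|T|$ and $\ell=u=g(T)$. With the first amplifier of Lemma~\ref{lem:amplifiers}, the result is an exact-quota instance.

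\begin{lemma}
\label{lem:demand}
In such an instance, every repair $T'$ of $T$ is independent, meets $G_0$ in $S_0$, and contains exactly $N$ outlets.
\end{lemma}

\begin{proof}
Since $T$ spans exactly one edge, $T'$ is independent. By the quotas on the new colors, the new points other than outlets contribute equally to $w(T)$ and to $w(T')$. Subtract this contribution and apply (A3) and (A2).
\end{proof}

\subsection{Certificates}

\begin{lemma}
\label{lem:hard-certificate}
Using at most nine new colors, one can extend the amplifier in polynomial time so that the following holds. If $H$ has an independent set of size $\kappa$, then the instance is $2$-reduced, and every certificate yields such an independent set.
\end{lemma}

\begin{proof}
Greedily compute a proper coloring of the vertices of $H$ with four new colors, and a proper coloring of its edges with five further colors. For each vertex $v$, create an outlet $v^0$ and two points $v^1,v^2$ with the color of $v$. For each edge $e$, create two points $e^1,e^2$ with the color of $e$. Join $v^0$ to $v^1$, and join $v^2$ to $e^1$ whenever $v\in e$. Let $T$ consist of $T_0$ and all points $v^1$ and $e^1$. Use cap $4$. Distinct points at distance at most $2$ have different profiles, so equal profiles are at least $3=2r$ apart.

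Let $I$ be an independent set of size $\kappa$ in $H$. Take $S_0$, the isolated outlets, all points $e^2$, the points $v^0,v^2$ for $v\in I$, and the points $v^1$ for $v\notin I$. This set is feasible. Two of its points share a component only if they are $u^2$ and $v^2$ with $u,v\in I$, and these are at distance $4>2r$. So the instance is $2$-reduced.

Now let $T'$ be the repair given by a certificate. By Lemma~\ref{lem:demand}, it contains at least $\kappa$ points $v^0$, so it omits at least $\kappa$ points $v^1$. By the quotas, it contains at least $\kappa$ points $v^2$. For an edge $e=uv$, the point $e^1$ is a blocker of both $u^2$ and $v^2$. Added points share no blocker, and hence $\{v:v^2\in T'\}$ is independent in $H$.
\end{proof}

This argument uses the requirement that blockers are not shared. The next one does not depend on the definition of a certificate.

\subsection{Smallest Repairs}

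\begin{lemma}
\label{lem:hard-smallest}
Using a number of new colors bounded in terms of $\gamma$, one can extend the amplifier in polynomial time to a $\gamma$-reduced instance with the following property. If $H$ has an independent set of size $\kappa$, then every smallest repair yields such an independent set.
\end{lemma}

\begin{proof}
Use the cap $L=\lfloor\gamma r\rfloor+1$. Greedily color the vertices of $H$ with at most $3^L$ new colors so that vertices at distance less than $L$ have different colors. For each vertex $v$, create an outlet $v^0$ and two points $v^1,v^2$ with the color of $v$. Join $v^0$ to $v^1$, and join $u^2$ to $v^2$ for every edge $uv$ of $H$.

We also provide a more expensive way to meet the demand, using two more colors $\alpha$ and $\beta$. For $1\le i\le\kappa$, create an outlet $p_i^0$, points $p_i^1,p_i^2$ of color $\alpha$, and points $p_i^3,p_i^4$ of color $\beta$. Join $p_i^0$ to $p_i^1$, and join $p_i^2$ to $p_i^3$. Let $T$ consist of $T_0$ and all points $v^1$, $p_i^1$ and $p_i^3$.

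Equal profiles are at distance $L>\gamma r$. The set formed by $S_0$, the isolated outlets, and all points $v^1$, $p_i^0$, $p_i^2$ and $p_i^4$ is feasible and meets each component at most once. So the instance is $\gamma$-reduced.

Suppose a repair $T'$ contains $y$ points $v^0$ and $y'$ points $p_i^0$. Lemma~\ref{lem:demand} gives $y+y'\ge\kappa$. By independence and the quotas, $T'$ contains at least $y$ points $v^2$ and at least $y'$ points $p_i^2$, and therefore at least $y'$ points $p_i^4$. Its size is thus at least
\[
        |S_0\setminus T_0|+N+y+2y'.
\]

If $I$ is an independent set of size $\kappa$, replace $T_0$ by $S_0$, add the isolated outlets, and replace $v^1$ by $v^0$ and $v^2$ for each $v\in I$. This is a repair of size $|S_0\setminus T_0|+N+\kappa$. A smallest repair $T'$ therefore has $y'=0$ and $y=\kappa$. Then $\{v:v^2\in T'\}$ is an independent set of size at least $\kappa$.
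\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Suppose one of the tasks has an algorithm with the stated running time. Given $H$ and $\kappa$, build the instance of Lemma~\ref{lem:hard-certificate} or Lemma~\ref{lem:hard-smallest}. Run the algorithm up to its time bound, and accept if its output yields an independent set of size $\kappa$. This decides the independent set problem. It remains to choose the amplifier and bound the time.

For exact quotas, use the first amplifier with the least $t\ge2$ such that $2^{t-1}\ge\nu$. Then $2^m=O(\nu)$ and $n=\poly(\nu)$, so the time is $2^{o(\nu)}$.

In the general case, use the second amplifier with the least $t\ge2$ such that $2^{t(t-2)}\ge\nu$. For large $\nu$, minimality gives $\log\nu>(t-1)(t-3)$, so again $n=\poly(\nu)$. Since $t\ge m-4\log m-O(1)$,
\[
        \log\nu\ge m^2-8m\log m-O(m).
\]
Hence $2^{m^2-9m\log m}=o(\nu)$, and the time is again $2^{o(\nu)}$. Both cases contradict ETH.
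\end{proof}

\subsection{Upper Bounds}

In the general case, Lemma~\ref{lem:known} matches the lower bound for task~(a). The next two lemmas treat task~(b), and task~(a) for exact quotas. Both use the random separation method of Cai et al.~\cite{CCC06}.

\begin{lemma}
In a $2$-reduced instance, a smallest repair of a feasible set with a bad point can be found in time $2^{O(m^22^m)}\poly(n)$ for exact quotas, and in time $2^{2^{m^2+O(m\log m)}}\poly(n)$ in general.
\end{lemma}

\begin{proof}
Let $b$ be the size bound of Lemma~\ref{lem:known}. Put $\tau=m$ for exact quotas and $\tau=2^m$ in general. A point is close to at most one point of each other profile and to none of its own, so the graph of close pairs has maximum degree less than $\tau$. Let $T'$ be a smallest repair of $T$, and put $Z=T\triangle T'$. Then $|Z|\le2b$, and at most $K=2b\tau^2$ points lie within two hops of $Z$.

By~\cite{NSS95}, one can construct in time $2^{O(K)}\poly(n)$ a family of subsets of $X$ that induces all subsets on every set of at most $K$ points. Some member $Y$ contains $Z$ and no other point within two hops of $Z$. Link two points of $Y$ if they are within two hops of each other, and call the resulting components \emph{pieces}. Then $Z$ is a union of pieces.

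Whether a point is bad depends only on its closed neighborhood, which meets at most one piece. So when several pieces are toggled in $T$, their effects on the number of bad points add up, as do their effects on $w$. For every member $Y$ of the family, run a dynamic program over its pieces. The state records the number of toggled points, which is at most $2b$, the change in $w$, and the change in the number of bad points. There are at most $(4b+1)^{m+2}(2n+1)$ states. Return the smallest repair found.
\end{proof}

\begin{lemma}
\label{lem:fast}
In a $2$-reduced exact-quota instance, a certificate for a feasible set with a bad point can be found in expected time $2^{O(2^m)}\poly(n)$.
\end{lemma}

\begin{proof}
The proof of~\cite[Lemma~3.4]{MNS26} gives a bad point $x$, an ordering of the colors, and a certificate whose set $D$ of added points forms a rooted tree. Colors increase along every path from the root, and a point of $D$ is determined by the set of colors on its path. Hence at most $2^{j-1}$ points of $D$ have the $j$th color. Also, $D$ and its blockers together have $2|D|-1\le2^m$ points.

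In one round, do the following for every bad point $x$ and every ordering of the colors. Sample each point outside $T$ independently, with probability $\pi_j=2^{j-m-1}$ if it has the $j$th color. Discard every sampled point that is close to, or shares a blocker with, another sampled point. A set of surviving points is then a certificate as soon as the color counts balance. Each point changes the counts by a vector in $\{-1,0,1\}^m$. A dynamic program with $2^{O(m^2)}$ states therefore finds a balanced set of size at most $2^{m-1}$ if one exists.

Consider the correct $x$ and ordering. The set $D$ survives if all its points are sampled and no other point close to $D$ or to its blockers is sampled. Each point is close to at most one point of each color, so this happens with probability at least
\[
        \prod_{j=1}^m\pi_j^{2^{j-1}}\cdot\Bigl(\prod_{j=1}^m(1-\pi_j)\Bigr)^{2^m}
        \ge2^{-2^{m+1}}\cdot4^{-2^m}.
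\]
Here we used $\sum_{i\ge1}i2^{-i}=2$ and $\prod_{i\ge1}(1-2^{-i})>1/4$. The expected number of rounds is therefore $2^{O(2^m)}$.
\end{proof}

\section{Points on a Line}

\begin{theorem}[Factor $2$ on the line]
\label{thm:line}
Assume ETH. For no function $f$ is there an algorithm with running time $f(m)n^{o(m)}$ that approximates exact-quota FMMD within a factor smaller than $2$, even when the points are distinct integers on the real line.
\end{theorem}

\begin{lemma}
\label{lem:runs}
Let $v_1,\ldots,v_M\in\Z_{\ge0}^{m-2}$ be nonzero, let $b\in\Z_{\ge0}^{m-2}$, and let $0\le\rho\le M$ be an integer. One can construct $\sum_i(2\|v_i\|_1+1)$ distinct integer points, each with one of $m$ colors, and quotas with the following property. A feasible set of diversity greater than $1$ exists if and only if some $M-\rho$ of the vectors sum to $b$.
\end{lemma}

\begin{proof}
Put $L_i=\|v_i\|_1$. For each $i$, create a run of consecutive integers, with positions numbered $0,\ldots,2L_i$. Different runs are at least $2$ apart. Color the $L_i$ odd positions with the first $m-2$ colors so that their color counts form the vector $v_i$. Positions $0$ and $2L_i$ receive the color \emph{end}, and the other even positions receive the color \emph{inner}. The quotas are $b$ for the first $m-2$ colors, $2\rho$ for \emph{end}, and $\sum_iL_i-\|b\|_1-\rho$ for \emph{inner}.

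If $M-\rho$ of the vectors sum to $b$, take the odd positions in their runs and the even positions in the other $\rho$ runs. This set is feasible and has diversity at least $2$.

Conversely, give weight $1/2$ to each \emph{end} point and weight $1$ to every other point. By the quotas, a feasible set has weight $\sum_iL_i$. Its weight in run $i$ is half the sum, over the $2L_i$ unit segments of the run, of the number of selected endpoints. If its diversity exceeds $1$, each segment has at most one selected endpoint, so this weight is at most $L_i$. Equality must then hold for every segment. Thus each run contributes exactly its odd positions or exactly its even positions. The quota on \emph{end} shows that $\rho$ runs are even, and the vectors of the odd runs sum to $b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
We use a standard packing of many equations into few, as in~\cite{FPRS18}. Fix $m\ge4$. Let $H$ have $\nu$ vertices and maximum degree $3$, and let $\kappa$ be the target size. Split the edges into $m-3$ blocks of size at most $\lceil3\nu/(2(m-3))\rceil$. Let $\mathbf e_1,\ldots,\mathbf e_{m-2}$ be the unit vectors. An edge $e$ at position $i\ge0$ of block $j$ receives the vector $c_e=4^i\mathbf e_j$.

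The items are the vector $c_e$ for every edge $e$, and the vector $\mathbf e_{m-2}+\sum_{e\ni v}c_e$ for every vertex $v$. The target is $b=\kappa\mathbf e_{m-2}+\sum_ec_e$. Every edge occurs in three items, so sums in base $4$ have no carries. A set of items therefore sums to $b$ exactly when it includes $\kappa$ vertex items and uses every edge once. Such a set exists if and only if $H$ has an independent set of size $\kappa$.

Apply Lemma~\ref{lem:runs} for every $\rho$, skipping values for which a quota is negative or exceeds the size of its color class. Each instance has $n=O(\nu2^{3\nu/(m-3)})$ points, and its optimum is either $1$ or at least $2$. An approximation with factor smaller than $2$ distinguishes these cases.

Suppose it runs in time $f(m)n^{o(m)}$. For any $\varepsilon>0$, fix $m$ so large that the exponent of $n$ is at most $\varepsilon(m-3)$. We then decide the independent set problem in time $2^{3\varepsilon\nu}\poly(\nu)$. For small $\varepsilon$ this contradicts ETH.
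\end{proof}

\section{Discussion}

Under ETH, the doubly exponential running times of~\cite{MNS26} cannot be removed by a better implementation of the certificate search. Accepting a worse approximation factor does not shrink the worst-case repairs either. We have not proved a doubly exponential lower bound for approximating FMMD itself. Lemma~\ref{lem:half} shows where a faster local search could gain: much smaller exchanges suffice if the diversity may drop by a factor of $2$ along the way.

Two questions are left open by our bounds. The first is the second-order term of $\log h(m)$, of which we do not know the sign. The second is whether exact-quota FMMD with an unbounded number of colors is hard to approximate within some factor larger than $2$.

\section*{AI Disclosure}
This paper, including its proofs, was written by an AI system.

\begin{thebibliography}{AMMM22}

\bibitem[AAB+26]{AAB26}
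M.~Ansari, S.~Azizeddin, A.~Bandari, P.~Mahmoudkhan, and H.~Zarabi-Zadeh.
Fair diversity maximization via local search. arXiv:2610.04404, 2026.

\bibitem[AMMM22]{AMMM22}
R.~Addanki, A.~McGregor, A.~Meliou, and Z.~Moumoulidou.
Improved approximation and scalability for fair max-min diversification. In \emph{ICDT}, 2022.

\bibitem[BHK+21]{BHK21}
S.~Bhore, J.-H. Haunert, F.~Klute, G.~Li, and M.~N\"ollenburg.
Balanced independent and dominating sets on colored interval graphs. In \emph{SOFSEM}, 2021.

\bibitem[CCC06]{CCC06}
L.~Cai, S.~M. Chan, and S.~O. Chan.
Random separation: A new method for solving fixed-cardinality optimization problems. In \emph{IWPEC}, 2006.

\bibitem[EHK18]{EHK18}
F.~Eisenbrand, C.~Hunkenschr\"oder, and K.-M. Klein.
Faster algorithms for integer programs with block structure. In \emph{ICALP}, 2018.

\bibitem[FFL+12]{FFL12}
M.~R. Fellows, F.~V. Fomin, D.~Lokshtanov, F.~Rosamond, S.~Saurabh, and Y.~Villanger.
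Local search: Is brute-force avoidable? \emph{J. Comput. Syst. Sci.}, 78(3), 2012.

\bibitem[FPRS18]{FPRS18}
F.~V. Fomin, F.~Panolan, M.~S. Ramanujan, and S.~Saurabh.
On the optimality of pseudo-polynomial algorithms for integer programming. In \emph{ESA}, 2018.

\bibitem[IPZ01]{IPZ01}
R.~Impagliazzo, R.~Paturi, and F.~Zane.
Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.}, 63(4), 2001.

\bibitem[JS99]{JS99}
D.~S. Johnson and M.~Szegedy.
What are the least tractable instances of max independent set? In \emph{SODA}, 1999.

\bibitem[KPW20]{KPW20}
D.~Knop, M.~Pilipczuk, and M.~Wrochna.
Tight complexity lower bounds for integer linear programming with few constraints. \emph{ACM Trans. Comput. Theory}, 12(3), 2020.

\bibitem[MMM21]{MMM21}
Z.~Moumoulidou, A.~McGregor, and A.~Meliou.
Diverse data selection under fairness constraints. In \emph{ICDT}, 2021.

\bibitem[MNS26]{MNS26}
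S.~Mahabadi, S.~Narayanan, and V.~Sivashankar.
Local search for fair max-min diversification. arXiv:2609.36513, 2026.

\bibitem[MTW26]{MTW26}
J.~Mestre, L.~K. Trinh, and A.~Wirth.
Rounding the ball LP for fair max-min diversification. arXiv:2609.34269, 2026.

\bibitem[NSS95]{NSS95}
M.~Naor, L.~J. Schulman, and A.~Srinivasan.
Splitters and near-optimal derandomization. In \emph{FOCS}, 1995.

\bibitem[RRT94]{RRT94}
S.~S. Ravi, D.~J. Rosenkrantz, and G.~K. Tayi.
Heuristic and special case algorithms for dispersion problems. \emph{Operations Research}, 42(2), 1994.

\bibitem[Syl80]{Syl80}
J.~J. Sylvester.
On a point in the theory of vulgar fractions. \emph{Amer. J. Math.}, 3(4), 1880.

\end{thebibliography}

\end{document}
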